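# A short proof of the Anderson–Lewis optimality check for semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Anderson–Lewis optimality check for a non-degenerate extreme point of a semi-infinite linear program. The hypotheses are the original ones: the data are smooth on an interval, and the slack has finitely many zeros, each of finite order. When the check fails we write down a feasible descent direction, using one formula for all orders and positions of the zeros. No theorem of the alternative, abstract reduced cost or construction of non-negative polynomials is needed. We also prove the accompanying characterization of extreme points and, when every non-zero recession direction increases the cost, the purification theorem. The same arguments cover compact polyhedral index sets, for $C^2$ data, under the original second order conditions.

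*Key words*: Semi-infinite programs, extreme points, optimality conditions, simplex algorithm.

## 1. Introduction

Anderson and Lewis [1] developed a primal, simplex-like method for the problem

$$\begin{aligned}\text{SIP:}\quad&\text{minimize}&&c^{\mathrm T}x\\&\text{subject to}&&a(s)^{\mathrm T}x\geq b(s)\ \text{ for all } s\in S,\\&&&x\in\mathbb R^n,\end{aligned}$$

where $S$ is compact and $a$ and $b$ are continuous. For smooth data on an interval, they form a matrix $\hat A$ from the values and derivatives of $a$ at the points where the constraint is active. Their central result [1, Theorem 7] decides whether a non-degenerate extreme point is optimal from the vector $c^{\mathrm T}\hat A^{-1}$. The components belonging to values must be non-negative, and those belonging to derivatives must vanish. We take this as the main theorem of [1], and our purpose is to simplify its proof.

Two routes to the theorem are already available. The one in [1] uses Nash's theory of abstract linear programs [9]. It computes a projection in a function space, obtains a reduced cost, and tests that cost on non-negative polynomials with prescribed derivatives. The other is to verify Slater's condition and apply the Kuhn–Tucker theorem for semi-infinite programs (see Goberna and López [4], or Hettich and Kortanek [5]). This puts the work into a separation theorem or a theorem of the alternative.

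The proof given here solves one system $\hat Ag=y$ and takes one finite subcover. We choose $y$ so that $g$ lowers the cost and raises the slack at *every* active point. The derivatives of the slack then have no bearing on the feasibility of a short step, and so their multipliers must vanish at an optimum.

The ingredients have a history. The use of a direction which strictly relaxes all active constraints is the standard first step towards the Fritz John conditions [5]. Inverting the active constraints in place of using Farkas' lemma is familiar when there are finitely many constraints; see Forsgren and Wright [3, Proposition 5.1] and May [8]. The device of making one component very large comes from [1] itself. Our contribution is to combine these so that the remaining machinery can be dropped. Among later developments of [1], León and Vercher [7] study purification, and León, Sanmatías and Vercher [6] obtain feasible directions and an optimality test by solving finite linear programs.

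Section 2 contains the definitions and a compactness lemma. So that nothing need be quoted from [1], we characterize the extreme points in Section 3 and treat purification in Section 4. The main theorem is proved in Section 5, and Section 6 turns its proof into a descent step. We finish with index sets of higher dimension and a comparison of the proofs.

## 2. Definitions and a compactness lemma

For a feasible point $\xi$, the *slack* is the function $\zeta(s)=a(s)^{\mathrm T}\xi-b(s)\geq0$, and its zeros are the *active points*. In [1] the variable is the pair $(\xi;\zeta)$. The map $\xi\mapsto(\xi;\zeta)$ is affine and injective, so it preserves extreme points and we may work with $\xi$ alone.

For $N>0$, the point $\xi+g/N$ is feasible exactly when $N\zeta+a(\cdot)^{\mathrm T}g\geq0$ on $S$. Hence the subspace

$$T(\xi)=\{g\in\mathbb R^n:\ |a(\cdot)^{\mathrm T}g|\leq N\zeta\text{ on }S\text{ for some }N>0\}$$

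consists of the directions along which we can move both ways from $\xi$. In particular, $\xi$ is extreme if and only if $T(\xi)=\{0\}$.

**Lemma 1.** *Let $\zeta\geq0$ and $f$ be continuous functions on a compact space. Suppose that each zero of $\zeta$ has a neighbourhood on which $N\zeta+f\geq0$ for some $N>0$, as is the case if $f>0$ at every zero. Then $N\zeta+f\geq0$ everywhere for some $N>0$.*

**Proof.** By continuity, points with $\zeta>0$ also have such neighbourhoods. Take a finite subcover and the largest of the corresponding values of $N$. □

## 3. Extreme points

In this section we make the assumptions of [1, Section 3]:

**(H)** $S=[0,1]$, the functions $a$ and $b$ are $C^\infty$, and $\zeta$ has finitely many zeros $s_1,\dots,s_k$, of finite orders $d(1)+1,\dots,d(k)+1$.

End points may be active. For $f\in C^\infty[0,1]$, let $\hat f$ be the vector with components $f^{(j)}(s_i)$, indexed by the pairs $(i,j)$ with $1\leq i\leq k$ and $0\leq j\leq d(i)$. Let $\hat A$ be the matrix whose row $(i,j)$ is $a^{(j)}(s_i)^{\mathrm T}$. Thus $\hat f=\hat Ag$ when $f=a(\cdot)^{\mathrm T}g$.

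**Lemma 2.** *Under* (H), *a function $f\in C^\infty[0,1]$ satisfies $|f|\leq N\zeta$ for some $N>0$ if and only if $\hat f=0$.*

**Proof.** By Taylor's theorem, $\zeta(s)$ lies between two positive multiples of $|s-s_i|^{d(i)+1}$ near $s_i$. Also by Taylor's theorem, $f(s)=O(|s-s_i|^{d(i)+1})$ exactly when $f^{(j)}(s_i)=0$ for $j=0,\dots,d(i)$. So $\hat f=0$ if and only if $|f|$ is bounded by a multiple of $\zeta$ near each active point. Now apply Lemma 1 to $-|f|$. □

This gives Theorem 4 of [1].

**Theorem 3.** *Under* (H), *$T(\xi)=\ker\hat A$. Hence $\xi$ is extreme if and only if $\hat A$ has linearly independent columns.*

**Proof.** Put $f=a(\cdot)^{\mathrm T}g$ in Lemma 2. □

## 4. Purification

Here (H) is not needed. We assume instead, as in [1, Section 4], that

$$c^{\mathrm T}g\leq0\ \text{ and }\ a(\cdot)^{\mathrm T}g\geq0\ \text{ together imply }\ g=0.\tag{1}$$

Starting from any feasible $\xi$, the purification algorithm repeats the following steps.

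1. If $T(\xi)=\{0\}$, stop.
2. Let $g$ be the orthogonal projection of $-c$ onto $T(\xi)$. If this is zero, let $g$ be any non-zero element of $T(\xi)$.
3. Replace $\xi$ by $\xi+g/\beta$, where
$$\beta=\sup\{-a(s)^{\mathrm T}g/\zeta(s):\ \zeta(s)>0\}.\tag{2}$$

Whenever (H) holds we have $T(\xi)=\ker\hat A$, so this is the algorithm of [1]. (The range of $j$ in step 2 there should begin at $0$.) The next result is Theorem 5 of [1].

**Theorem 4.** *Under* (1), *the algorithm stops at an extreme point after at most $n$ moves, none of which increases the cost.*

**Proof.** At each move $g\neq0$, $c^{\mathrm T}g\leq0$ and $|a(\cdot)^{\mathrm T}g|\leq N\zeta$ for some $N$. By (1), $a(s)^{\mathrm T}g<0$ for some $s$, which must be inactive. Thus $0<\beta\leq N$, and $\xi'=\xi+g/\beta$ is the last feasible point on the ray from $\xi$ along $g$. It follows that $g\notin T(\xi')$. The slack at $\xi'$ is at most $(1+N/\beta)\zeta$, so $T(\xi')\subseteq T(\xi)$. Each move therefore lowers the dimension of $T$. □

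## 5. Degeneracy and the optimality check

Assume (H). In [1] an extreme point is called *non-degenerate* if $\mathbb R^n\times C^\infty[0,1]$ is the sum of the subspaces

$$\{(g;a(\cdot)^{\mathrm T}g):g\in\mathbb R^n\}\quad\text{and}\quad\{(x;v):|v|\leq N\zeta\text{ for some }N>0\}.$$

Since $x$ is unrestricted, this says that for every smooth $z$ there are $g$ and $N$ with $|z-a(\cdot)^{\mathrm T}g|\leq N\zeta$. We first put this definition in matrix form, as in [1, Lemma 6], so that the check can be stated.

**Lemma 5.** *Under* (H), *$\xi$ is a non-degenerate extreme point if and only if $\hat A$ is invertible.*

**Proof.** By Theorem 3, $\xi$ is extreme exactly when $\hat A$ is injective. By Lemma 2, it is then non-degenerate exactly when every $\hat z$ lies in the range of $\hat A$. Finitely many derivatives of a smooth function can be prescribed freely at distinct points, so this means that $\hat A$ is surjective. □

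We now come to the main theorem. Its first assertion is Theorem 7 of [1].

**Theorem 6.** *Assume* (H), *let $\xi$ be a non-degenerate extreme point, and put $\lambda^{\mathrm T}=c^{\mathrm T}\hat A^{-1}$. Then $\xi$ is optimal if and only if*

$$\lambda_{i,0}\geq0\quad\text{and}\quad\lambda_{i,j}=0\qquad\text{for all } i\text{ and all } j\geq1.\tag{3}$$

*More generally, let $S$ be compact, $a$ and $b$ continuous, and $\xi$ feasible with active points $s_1,\dots,s_k$. The same equivalence holds for any invertible matrix $\hat A$, with rows labelled by pairs $(i,j)$, whose row $(i,0)$ is $a(s_i)^{\mathrm T}$ for each $i=1,\dots,k$.*

**Proof.** If (3) holds then $c=\sum_i\lambda_{i,0}a(s_i)$, so every feasible $x$ satisfies

$$c^{\mathrm T}(x-\xi)=\sum_i\lambda_{i,0}\bigl(a(s_i)^{\mathrm T}x-b(s_i)\bigr)\geq0.$$

Suppose that (3) fails at the component $(l,q)$. Write $\mathbf 1$ for the vector of ones and $e_{l,q}$ for the corresponding unit vector, and set

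$$g=\hat A^{-1}(\mathbf 1-M\lambda_{l,q}e_{l,q}),\tag{4}$$

with $M>0$ so large that $c^{\mathrm T}g=\lambda^{\mathrm T}\mathbf 1-M\lambda_{l,q}^2<0$. If $q=0$ then $\lambda_{l,q}<0$, so in every case $a(s_i)^{\mathrm T}g=(\hat Ag)_{i,0}\geq1$ for all $i$. By Lemma 1, $N\zeta+a(\cdot)^{\mathrm T}g\geq0$ for some $N>0$. Thus $\xi+g/N$ is feasible and costs less than $\xi$. □

## 6. Descent steps

In finite linear programming one would move along $\pm\hat A^{-1}e_{l,q}$. This can fail here: changing the slope of the slack at an interior zero, while keeping its value, makes it negative on one side. The descent steps of [1, Section 6] deal with this by moving or splitting active points, with separate cases for double zeros, fourfold zeros and end points. The term $\mathbf 1$ in (4) lifts the slack at all of its zeros, and so one rule suffices.

**Corollary 7.** *Assume* (H) *and* (1), *and let $\xi$ be a non-degenerate extreme point at which* (3) *fails. Define $g$ by* (4) *and $\beta$ by* (2). *Then $\xi+g/\beta$ is feasible, and purifying it gives an extreme point of strictly lower cost than $\xi$.*

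**Proof.** The proof of Theorem 6 gives $\beta\leq N$ and $c^{\mathrm T}g<0$, with $a(\cdot)^{\mathrm T}g>0$ at the active points. By (1), $a(\cdot)^{\mathrm T}g$ is negative at some inactive point, so $\beta>0$. Hence $\xi+g/\beta$ is feasible and has lower cost. Apply Theorem 4. □

## 7. Higher dimensions

Now let $S=\{s\in\mathbb R^p:u_j^{\mathrm T}s\leq\gamma_j,\ j=1,\dots,m\}$ be compact, let $a$ and $b$ be $C^2$, and suppose that the active points $s_1,\dots,s_k$ are finite in number. Put

$$J(i)=\{j:u_j^{\mathrm T}s_i=\gamma_j\},\qquad V_i=\{h:u_j^{\mathrm T}h=0\text{ for }j\in J(i)\},$$

and let $H_i$ be the Hessian of $\zeta$ at $s_i$. The assumption made in [1, Section 8] is that, for each $i$,

$$\nabla\zeta(s_i)=-\sum_{j\in J(i)}\mu^i_ju_j\ \text{ with all }\mu_j^i>0,\quad\text{and }H_i\text{ is positive definite on }V_i.\tag{5}$$

Choose a basis of each $V_i$. For $f\in C^2[S]$, let the component $(i,0)$ of $\hat f$ be $f(s_i)$, and let the components $(i,j)$, $1\leq j\leq\dim V_i$, be the derivatives of $f$ at $s_i$ along the basis vectors. Define $\hat A$ by $\hat Ag=\hat f$ for $f=a(\cdot)^{\mathrm T}g$. Non-degeneracy is defined as before, with $C^2[S]$ in place of $C^\infty[0,1]$.

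**Lemma 8.** *Under these assumptions, $f\in C^2[S]$ satisfies $|f|\leq N\zeta$ for some $N>0$ if and only if $\hat f=0$.*

**Proof.** For $h\in V_i$ and small $|t|$ we have $s_i+th\in S$ and $\zeta(s_i+th)=O(t^2)$. So $|f|\leq N\zeta$ forces $\hat f=0$.

For the converse, fix $i$ and put $L(h)=\sum_{j\in J(i)}\mu_j^i|u_j^{\mathrm T}h|$, which vanishes exactly on $V_i$. Choose $\varepsilon>0$ such that $\frac12h^{\mathrm T}H_ih>2\varepsilon$ for all unit vectors $h\in V_i$. Following an argument familiar from Debreu [2], apply Lemma 1 on the unit sphere to $L(h)$ and $\frac12h^{\mathrm T}H_ih-2\varepsilon$. By homogeneity we obtain a $K>0$ with

$$K\|h\|L(h)+\tfrac12h^{\mathrm T}H_ih\geq2\varepsilon\|h\|^2\quad\text{for all }h.$$

If $s_i+h\in S$ then $u_j^{\mathrm T}h\leq0$ for $j\in J(i)$, so $\nabla\zeta(s_i)^{\mathrm T}h=L(h)$. For small such $h$ it follows that

$$\zeta(s_i+h)=L(h)+\tfrac12h^{\mathrm T}H_ih+o(\|h\|^2)\geq\tfrac12L(h)+\varepsilon\|h\|^2.$$

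If $\hat f=0$, then $f(s_i)=0$ and $\nabla f(s_i)\in V_i^\perp=\operatorname{span}\{u_j:j\in J(i)\}$. Hence $f(s_i+h)=O(L(h)+\|h\|^2)$, and $|f|$ is bounded by a multiple of $\zeta$ near $s_i$. Apply Lemma 1 to $-|f|$. □

**Theorem 9.** *Under the assumptions of this section, $\xi$ is extreme if and only if $\hat A$ has linearly independent columns, and it is a non-degenerate extreme point if and only if $\hat A$ is invertible. In the latter case it is optimal if and only if $\lambda^{\mathrm T}=c^{\mathrm T}\hat A^{-1}$ satisfies* (3).

**Proof.** Use Lemma 8 in place of Lemma 2 in the proofs of Theorem 3 and Lemma 5. Every vector is again of the form $\hat z$: take a sum of affine functions multiplied by smooth cut-offs around the points $s_i$. The last assertion is a case of Theorem 6. □

## 8. Discussion

Once $\hat A$ is invertible, so that the check can be stated, the whole argument consists of Lemma 1 and the proof of Theorem 6. Compared with [1], it omits Nash's optimality lemma, the computation of the projection and reduced cost, and the construction of non-negative interpolating polynomials. Compared with the Kuhn–Tucker route, it keeps only the elementary feasibility step. The separation argument and the verification of a constraint qualification are both replaced by formula (4).

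The proof also shows that the derivative rows of $\hat A$ serve only to complete the vectors $a(s_i)$ to a basis. This is why one argument covers every order of zero and every dimension. The general form of Theorem 6 is the Kuhn–Tucker condition for independent active constraints, and we make no claim of novelty for it as a statement.

The saving is smaller for the supporting results. Theorems 3 and 4 rest on the same ideas as their counterparts in [1], namely comparison of orders of vanishing and a fall in dimension, with the abstract framework removed. We have not treated the results on the local structure of the feasible set [1, Theorems 8–10], which the optimality check does not require. Finally, the step in Corollary 7 releases all the active points at once, so it is not a pivot, and the new extreme point may be degenerate. We prove strict improvement for one such step, and make no claim about convergence when it is repeated.
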